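# ERROR RATES OF THE SEMIDEFINITE RELAXATION OF GAUSSIAN ±1 LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poljak and Wolkowicz showed that the box, sphere and eigenvalue relaxations of a ±1 quadratic program coincide once the diagonal shift is optimized. We study the accuracy of this common relaxation in recovering $n$ signs from $m\sim\delta n$ noisy Gaussian equations. For $\delta\ge1$ we obtain its limiting value and bit error rate from three scalar equations, provided one explicit scalar inequality holds. We prove that inequality at every noise level when $\delta\ge2$, and at small and large noise for every $\delta\ge1$. For $\delta>1$, the ratio of the limiting error rate to the lower bound valid for all detectors tends to one as the noise vanishes. For square systems the loss in signal-to-noise ratio tends to zero, and we find its leading term. We also prove that, without noise, the relaxation recovers the signs exactly from $(\frac12-c)n$ Gaussian equations for some $c>0$, below the threshold of the unshifted box relaxation.

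Key words: quadratic boolean programming, semidefinite relaxation, trust region subproblems, bit error rate, random matrices.

AMS Subject Classification: Primary: 90C22, 90C09; Secondary: 60B20, 94A13.

## 1 INTRODUCTION

Consider the ±1 least squares problem

$$(P)\qquad \min\ |y-Ax|^2,\quad x\in\{-1,1\}^n,\qquad\text{where } y=Ax^0+\sigma z. \tag{1.1}$$

Here $x^0\in\{-1,1\}^n$ is unknown, the $m\times n$ matrix $A$ has independent $N(0,1/n)$ entries, and $z$ is an independent standard Gaussian vector. We let $n\to\infty$ with $m/n\to\delta$ and $\sigma$ fixed. This is the standard real model of multiuser and multiple-antenna detection.

Poljak and Wolkowicz [16] add $\sum_i u_i(1-x_i^2)$ to the objective and then relax to a box, a sphere or an eigenvalue problem. They prove that the three bounds agree when the shift $u$ is optimized. By duality, see [15], the common bound is

$$(RP)\qquad B:=\min\left\{|y-Ax|^2+\operatorname{trace}A^TAY:\ Y\succeq0,\ Y_{ii}=1-x_i^2\ \ \forall i\right\}. \tag{1.2}$$

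Their paper closes by asking how the relaxation relates to the discrete problem. For (1.1), the main question is how many coordinates of the solution of (RP) have the wrong sign.

The relaxation (RP) was introduced as a detector in [13, 18], where simulations showed error rates close to those of (P). It has full diversity order for fixed $m\ge n$ [9]. Approximation ratios and sufficient conditions for exactness are given in [12, 17]. We know of no earlier determination of its limiting error rate.

Two benchmarks are known. Let $\Phi$ be the standard normal distribution function. For uniformly random $x^0$, no detector has limiting error rate below $\Phi(-\sqrt\delta/\sigma)$, which is the optimal rate for one sign when all the others are revealed. The unshifted box relaxation has error rate $\Phi(-1/\tau_{\rm box})$, where $\tau_{\rm box}^2\sim\sigma^2/(\delta-\frac12)$ as $\sigma\to0$, for $\delta>\frac12$ [20]. It therefore loses a factor two in signal-to-noise ratio on square systems. Without noise, it recovers $x^0$ for $\delta>\frac12$ and fails for $\delta<\frac12$ [5, 14].

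Our results for (RP) are the following.

- For $\delta\ge1$, the error rate tends to $\Phi(-1/\tau)$, where $\tau$ is given by the scalar system (2.3), provided the scalar inequality (2.4) holds. We prove (2.4) for all $\sigma>0$ when $\delta\ge2$, and for small and large $\sigma$ when $\delta\ge1$.
- Let $\sigma\to0$ after $n\to\infty$. If $\delta>1$, the error rate is asymptotic to the lower bound $\Phi(-\sqrt\delta/\sigma)$. If $\delta=1$, then $\tau^2/\sigma^2-1\sim9\cdot2^{-4/3}\sigma^{2/3}$.
- There is $\delta_1<\frac12$ such that, for $\sigma=0$ and $\delta>\delta_1$, (RP) recovers $x^0$ with probability tending to one.

For $1\le\delta<2$ and intermediate noise we have not proved (2.4). There it remains a hypothesis about one-dimensional Gaussian integrals.

The closest work on semidefinite programs concerns synchronization, where the data are a rank one matrix plus Wigner noise. Javanmard, Montanari and Ricci-Tersenghi [10] predicted the error in that model by the cavity method, and Fei and Chen [6] proved an optimal error exponent. Our scalar model has one distinguished direction and infinitely many equivalent ones, as does the ansatz of [10]. Our construction of the shift uses the iteration of Bolthausen [3] and Bayati and Montanari [1]. The idea of applying a Gaussian comparison after conditioning on such an iteration is due to Celentano [4].

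In Section 2 we study the scalar system. In Section 3 we bound the eigenvalues of $A^TA$ under a diagonal shift that depends on $A$. In Section 4 we obtain the value and the error rate. Section 5 treats the noiseless case.

### 1.1 Preliminaries

The Euclidean norm is $|\cdot|$. In both $\Re^n$ and $\Re^m$ we put $\langle v,w\rangle=v^Tw/n$ and $\|v\|^2=\langle v,v\rangle$. Products and functions of vectors are taken coordinatewise. The empirical law of the rows of $(v^1,\dots,v^k)$ is $\operatorname{emp}(v^1,\dots,v^k)$. Convergence of laws is in the quadratic Wasserstein distance $W_2$; it implies convergence of the integrals of continuous functions of at most quadratic growth. Limits of random quantities are in probability, and "whp" means with probability tending to one. Recall that the operator norm of $A$ is bounded whp.

Changing signs of columns of $A$, we assume that $x^0=\mathbf 1$, the vector of ones. We use three known results.

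**State evolution** [1, 2]. Let $\varphi$ be Lipschitz and $G\sim N(0,\tau^2)$. Let $c\in\Re^n$ have uniformly bounded entries, be independent of $(A,z)$, and have empirical law converging to that of $C$. Suppose that $\sigma>0$ and

$$\delta\tau^2=\sigma^2+EC^2\,E\varphi(G)^2,\qquad EC^2\,E\varphi'(G)^2<\delta. \tag{1.3}$$

Put $b=EC\,E\varphi'(G)$. Start from $r^{-1}=0$ and an independent $\gamma^{-1}\sim N(0,\tau^2I)$, and set

$$e^k=c\,\varphi(\gamma^{k-1}),\qquad r^k=Ae^k+\sigma z-\tfrac b\delta r^{k-1},\qquad \gamma^k=\tfrac1\delta A^Tr^k-e^k. \tag{1.4}$$

For fixed $k$,

$$\operatorname{emp}(c,\gamma^{-1},\dots,\gamma^k)\to(C,G_{-1},\dots,G_k),$$
$$\operatorname{emp}(z,r^0-\sigma z,\dots,r^k-\sigma z)\to(Z,\Gamma_0,\dots,\Gamma_k).$$

All the limits except $C$ are centered Gaussian. The three objects $C$, $G_{-1}$ and $(G_0,\dots,G_k)$ are independent, $Z$ is independent of $(\Gamma_j)$, and for $i,j\ge0$

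$$E\Gamma_i\Gamma_j=EC^2\,E\varphi(G_{i-1})\varphi(G_{j-1}),\qquad \delta\,EG_iG_j=\sigma^2+E\Gamma_i\Gamma_j. \tag{1.5}$$

By (1.3), each $G_k$ has variance $\tau^2$, and $\|r^k\|\to\delta\tau$. The Hermite expansion of $\varphi$ gives

$$\delta E(G_{k+1}-G_k)^2\le EC^2\,E\varphi'(G)^2\,E(G_k-G_{k-1})^2.$$

The increments therefore decay geometrically. Hence, for some $\epsilon_k\to0$,

$$\|e^{k+1}-e^k\|+\|Ae^{k+1}+\sigma z-(1+\tfrac b\delta)r^k\|+\|A^Tr^k-\delta(\gamma^k+e^{k+1})\|\le\epsilon_k+o(1). \tag{1.6}$$

**Gordon's inequality** [8, 19]. Let $P,P'$ be orthogonal projections, let $f$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. With $v,w$ ranging over $\|v\|=\|w\|=1$,

$$\Pr\Big\{\min_v\max_w\,\langle P'w,APv\rangle+f(v,w)<\alpha\Big\}\le2\Pr\Big\{\min_v\max_w\,\|Pv\|\langle g',P'w\rangle+\|P'w\|\langle g,Pv\rangle+f(v,w)\le\alpha\Big\}.$$

**Kashin's theorem** [7, 11]. For $0<\delta<1$ there is $c_\delta>0$ such that, whp, $\sum_i|v_i|\ge c_\delta\sqrt n\,|v|$ for all $v\in\ker A$.

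## 2 THE SCALAR MODEL - A Trust Region Problem on the Circle

In this section $\delta\ge1$. For $0\le\ell\le1$ and $0<\kappa\le1$, consider

$$\min\ (x-a)^2+\ell(s-\kappa)^2\quad\text{subject to}\quad x^2+s^2=1,\ s\ge0. \tag{2.1}$$

The solution $x=\eta(a)$ is unique and continuous in $(a,\ell,\kappa)$. Put $\chi=s/\kappa$. For $\ell>0$, the function $\eta$ is odd, increasing and Lipschitz, and

$$a=x\Big(1-\ell+\frac{\ell}{\chi}\Big),\qquad \frac1{\eta'(a)}=1-\ell+\frac{\ell}{\chi s^2}. \tag{2.2}$$

Now take $a\sim N(1,\tau^2)$, and write

$$e=1-x,\qquad t=1-a,\qquad \lambda_0=\delta-E\eta'(a),\qquad \lambda_1=\delta-E\chi.$$

The system for $(\tau,\kappa,\ell)$ is

$$\delta\tau^2=\sigma^2+Ee^2,\qquad E\chi^2=\delta,\qquad \lambda_1=\ell\lambda_0. \tag{2.3}$$

We call a solution *stable* if

$$E\chi e^2<\delta\tau^2. \tag{2.4}$$

Let $a_0=\sqrt{1-\kappa^2}$ and $e_0=1-a_0$, so that $\kappa^2/2\le e_0\le\kappa^2$. The function $\chi$ decreases with $|a|$ and exceeds 1 exactly when $|a|<a_0$. From (2.2),

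$$e-t=\ell x(1/\chi-1). \tag{2.5}$$

Thus $e\le t$ for $0\le a\le a_0$. Also $e\le e_0$ for $a\ge a_0$, and $e\le2\le2t$ for $a\le0$. Consequently

$$e\le\max(e_0,2t),\qquad\text{and}\qquad \chi^2\le e/e_0\le 2t/e_0\ \text{ when }\chi>1. \tag{2.6}$$

**Lemma 2.1**

1. *If the last two equations of (2.3) hold, then $0<\ell<1$, $0<\lambda_1<\lambda_0<\delta$, and $E\eta'(a)^2<\delta$.*
2. *For all $\sigma,M>0$, the system (2.3) has a solution when $Ee^2$ is replaced by $\min(Ee^2,M)$. In particular, taking $M=4$, (2.3) has a solution.*

**Proof:** 1. Since $\chi$ is not constant, $E\chi<\sqrt\delta\le\delta$. So $\lambda_1$, $\ell$ and $\lambda_0$ are positive. If $\ell=1$, then $\eta'=\chi s^2$, and $\lambda_0>\lambda_1$ is a contradiction. By (2.2) and convexity, $\eta'^2\le1-\ell+\ell\chi^2s^4$, whose mean is less than $\delta$.

2. Gaussian integration by parts gives $E\eta'=Ete/\tau^2$, which is continuous in the parameters. Apply the Poincaré–Miranda theorem to

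$$\delta\tau^2-\sigma^2-\min(Ee^2,M),\qquad \delta\kappa^2-Es^2,\qquad \ell(\lambda_0)_+-(\lambda_1)_+$$

on the box $\sigma^2\le\delta\tau^2\le\sigma^2+M$, $\kappa_0\le\kappa\le1$, $0\le\ell\le1$. We need each function to be nonpositive on the lower face of its variable and nonnegative on the upper face. For $\ell=1$ this follows from $\eta'\le\chi$.

The only other face that needs an argument is $\kappa=\kappa_0$. If $|a|\le\kappa\le\frac12$, then $|a|\ge|x|\min(1,\kappa/s)$ gives $|x|\le\max(\frac12,s)$, and so $s^2\ge\frac12$. Hence $Es^2\ge\frac12\Pr\{|a|\le\kappa_0\}>\delta\kappa_0^2$ for small $\kappa_0$.

At a common zero, $E\chi^2=\delta$ forces $\lambda_1>0$, so the positive parts may be removed. □

**Lemma 2.2** *Fix $\delta$, suppose that the last two equations of (2.3) hold, and let $\tau\to0$.*

1. *If $\delta>1$, then $Ee^2$ and $E\chi e^2$ are $O(\exp(-c/\tau^2))$ for some $c>0$.*
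2. *If $\delta=1$, then $Ee^2\sim E\chi e^2\sim9(\tau^2/2)^{4/3}$.*

**Proof:** 1. We have $\ell\ge\lambda_1/\delta\ge1-\delta^{-1/2}$. If $t\le\frac12$ and $\chi>1$, then $x\ge a\ge\frac12$, and (2.5) gives $t\ge\ell(1-1/\chi)/2$. So there is $t_0\in(0,\frac12]$, depending only on $\delta$, such that $\chi^2\le(1+\delta)/2$ for $t\le t_0$.

With $p=\Pr\{t>t_0\}$ we get $\delta\le(1+\delta)/2+p/\kappa^2$, that is, $\kappa^2=O(p)$. Since $e\le s^2$ for $a\ge0$, we have $Ee\le\delta\kappa^2+2p=O(p)$. Now use $e\le2$ and $E\chi e^2\le(\delta Ee^4)^{1/2}$.

2. Here

$$E(\chi-1)^2=2\lambda_1\le2\ell. \tag{2.7}$$

We first show that $\tau+e_0=o(\ell)$. Otherwise, pass to a subsequence on which $\ell=O(\tau+e_0)$ and either $e_0=O(\tau)$ or $e_0/\tau\to\infty$. In the first case $\chi\to1$ in probability by (2.7). In the second, (2.6) gives $E\chi^21_{\chi>1}\to0$, and $E\chi^2=1$ yields the same conclusion. By monotonicity, $\chi\to1$ at the point $a=1+\tau$. At that point (2.5) reads $\tau+e=o(\ell)$, while $e\ge\kappa^2\chi^2/2\ge e_0\chi^2/2$. This is a contradiction.

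Let $\mathcal G$ be the event $|t|\le\sqrt{\tau\ell}$. By (2.5) and (2.6), uniformly on $\mathcal G$,

$$\chi=1+o(1),\qquad e=\big(\tfrac12+o(1)\big)\kappa^2,\qquad \chi-1=(1+o(1))(t-e)/\ell. \tag{2.8}$$

The range $-2\tau\le t\le-\tau$ and (2.7) give $\ell\ge\lambda_1\ge c\tau^2/\ell^2$. Hence $\ell\ge c'\tau^{2/3}$, and $\Pr(\mathcal G^c)$ is smaller than every power of $\tau$.

Integrate (2.5) over $\mathcal G$, where $t$ has mean zero. We obtain

$$\big(\tfrac12+o(1)\big)\kappa^2=\ell\,E\Big[\Big(1-\chi+\frac{(\chi-1)^2}{\chi}\Big)1_{\mathcal G}\Big]. \tag{2.9}$$

The right side is at least $\ell(\lambda_1-\Pr(\mathcal G^c))$. So $\kappa$ is at least a power of $\tau$. As $\chi\le1/\kappa$, the event $\mathcal G^c$ is negligible in all the moments we use.

Now (2.7) and (2.9) give $\kappa^2\sim6\ell\lambda_1$. Since $\kappa^2=o(\ell)$, it follows that $\lambda_1\to0$. Next, (2.7) and (2.8) give $2\lambda_1\ell^2\sim\tau^2+\kappa^4/4$. Therefore $\tau^2\sim2\lambda_1\ell^2$ and $\kappa^2=o(\tau)$. Then $E\eta'=Ete/\tau^2\to0$, so that $\lambda_1\sim\ell$. We conclude that $\ell^3\sim\tau^2/2$ and $Ee^2\sim E\chi e^2\sim\kappa^4/4\sim9\ell^4$. □

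**Proposition 2.1** *The system (2.3) has a stable solution in each of the following cases:*

1. *$\delta\ge1$ and $0<\sigma\le\sigma_0(\delta)$, for some $\sigma_0(\delta)>0$; this solution has $\delta\tau^2\le2\sigma^2$;*
2. *$\delta\ge1$ and $\sigma^2\ge4\sqrt\delta$;*
3. *$\delta\ge2$ and $\sigma>0$.*

**Proof:** 1. Use Lemma 2.1 with $M=\sigma^2$. By Lemma 2.2, for small $\sigma$ the truncation is inactive and (2.4) holds.

2. For any solution, $E\chi e^2\le4E\chi<4\sqrt\delta\le\delta\tau^2$.

3. Take any solution, and define

$$\psi(a)=\int_{\min(a,1)}^1\big(1+\tfrac34\chi(a')^2\big)\,da',\qquad D(a)=t\psi(a)-\chi e^2-\tfrac\ell2(s^2-\kappa^2).$$

Integration by parts gives $Et\psi<\tau^2(\frac12+\frac34\delta)\le\delta\tau^2$. Since $Es^2\ge\kappa^2$, it suffices to prove that $ED\ge0$. For $a\ge0$, the Gaussian density is at least as large at $a$ as at $-a$. So it suffices to prove

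$$D(a)\ge0\quad\text{and}\quad D(a)+D(-a)\ge0\qquad\text{for all }a\ge0.$$

*The range $a\ge a_0$.* Here $\chi\le1$ and $e\ge t_+$. By (2.5) and $2xe\le s^2$,

$$\chi e^2-t_+^2\le2e\chi(e-t)=2\ell xe(1-\chi)\le\ell\kappa^2\chi^2(1-\chi)\le\tfrac\ell2(\kappa^2-s^2).$$

As $t\psi\ge t_+^2$, we get $D(a)\ge0$.

*The range $0\le a<a_0$.* Write $s=\sin\theta$ and $\kappa=\sin\theta_0$, with $0<\theta_0<\theta\le\pi/2$. Let $J=\int_a^1s^2\,da'$. Change variables by (2.2) on $[a,a_0]$, and use $\eta(a')\le a'$ on $[a_0,1]$. This gives

$$J\ge(1-\ell)e^2(1-e/3)+\ell\kappa(\theta-\theta_0). \tag{2.10}$$

By (2.5), $t^2\ge e^2+2\ell ex(s-\kappa)/s$. Using $s^2-\kappa^2\le2s(s-\kappa)$ and $s^2-2ex=e^2$, we find

$$\chi e^2+\tfrac\ell2(s^2-\kappa^2)-t^2\le\frac e{\kappa^2}\Big[(1-\ell)\,e\kappa(s-\kappa)+\ell\kappa\,\frac es(s^2-\kappa^2)\Big].$$

Since $e\le t$, it is enough to bound the bracket by $\frac34J$. For its first term,

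$$e\kappa(s-\kappa)\le es^2/4\le\tfrac12e^2(1-e/3).$$

For its second term, put $\alpha=\theta-\theta_0$ and $\beta=\pi/2-\theta$. Then

$$\frac{e(s^2-\kappa^2)}{s\,\alpha}=\tan\frac\theta2\cdot\frac{\sin\alpha}{\alpha}\cdot\cos\Big(\frac\pi2-2\beta-\alpha\Big)\le\exp\Big(-\beta-\frac{\alpha^2}6-\frac{(\pi/2-2\beta-\alpha)^2}2\Big).$$

The exponent is at most $-\beta-(\pi/2-2\beta)^2/8\le-\pi^2/32$, and $\exp(-\pi^2/32)<\frac34$. With (2.10), this proves $D(a)\ge0$.

*The sum $D(a)+D(-a)$.* The function $\psi$ is nonincreasing and vanishes on $[1,\infty)$. It satisfies $\psi(a)+\psi(-a)=2\psi(0)$ for $|a|\le1$. Hence $(1-a)\psi(a)+(1+a)\psi(-a)\ge2\psi(0)$ for all $a\ge0$. Also $s(1+x^2)=s(2-s^2)<1.089$. Using (2.10) at $a=0$, we get

$$\frac\kappa2\big(D(a)+D(-a)\big)\ge(1-\ell)\Big(\kappa+\frac1{2\kappa}\Big)+\ell\Big(\frac\kappa2+\frac{\kappa^3}2+\frac34\arccos\kappa\Big)-1.089.$$

The first parenthesis is at least $\sqrt2$. Since $\kappa^2\le1/\delta\le\frac12$, we have $\arcsin\kappa\le\kappa+\frac29\kappa^3$. So the second parenthesis is at least

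$$\frac{3\pi}8-\frac\kappa4+\frac{\kappa^3}3\ge\frac{3\pi}8-\frac1{12}>1.09.$$

The sum is therefore nonnegative. □

## 3 THE SHIFT - A Diagonal that Depends on the Matrix

In this section $\delta,\sigma,\tau>0$ are arbitrary and $G\sim N(0,\tau^2)$. We assume that $\varphi$ is Lipschitz and not constant, and that

$$\delta\tau^2=\sigma^2+E\varphi(G)^2,\qquad E\varphi'(G)^2<\delta. \tag{3.1}$$

Put $b=E\varphi'(G)$ and $\mathcal N=N(0,\tau^2)\otimes N(0,1)$.

**Lemma 3.1** *There are random vectors $\gamma\in\Re^n$, $r\in\Re^m$ and numbers $\varepsilon_n\to0$ with the following properties, where $e=\varphi(\gamma)$.*

1. *$\operatorname{emp}(\gamma)\to N(0,\tau^2)$, $\|r\|\to\delta\tau$, and*
$$\|Ae+\sigma z-(1+b/\delta)r\|\to0,\qquad\|A^Tr-\delta(\gamma+e)\|\to0.$$
2. *There is a matrix $\tilde A$, distributed as $A$ and independent of $\gamma$, with $\operatorname{rank}(A-\tilde A)=o(n)$.*
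3. *Whp, for every $v$ with $\|v\|=1$ there is $\xi\in\Re^n$ such that $W_2(\operatorname{emp}(\gamma,\xi),\mathcal N)\le\varepsilon_n$ and*
$$\|Av\|\ge\big(\delta-\langle v,e\rangle^2/\tau^2\big)^{1/2}-\langle v,\xi\rangle-\varepsilon_n. \tag{3.2}$$

**Proof:** Run (1.4) with $c=\mathbf1$ up to a fixed index $k$. Let $P_e$ and $P_r$ be the projections onto the spans of $e^0,\dots,e^k$ and of $r^0,\dots,r^k$.

The limiting Gram matrices of both families are nonsingular. Indeed, if $(G_{-1},\dots,G_{j-1})$ is nondegenerate, then $\varphi(G_{-1}),\dots,\varphi(G_{j-1})$ are linearly independent. By (1.5), $(G_{-1},\dots,G_j)$ is then nondegenerate, and induction applies.

Condition on $z$, $\gamma^{-1}$ and the iterates. Each step reveals the product of $A$ or $A^T$ with a vector that is already known. Therefore

$$A=\bar A+P_r^\perp\tilde AP_e^\perp,\qquad \bar A=AP_e+P_rAP_e^\perp,$$

where $\bar A$ is known and $\tilde A$ is a copy of $A$ independent of the conditioning. In particular, $\operatorname{rank}(A-\tilde A)\le2k+2$.

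Define linear maps $L$ and $L'$ by $Le^j=r^j-\sigma z$ and $L'r^j=\delta\gamma^j$, and let them vanish on the orthogonal complements of these spans. By (1.5) and integration by parts,

$$\langle e^j,\delta\gamma^i\rangle=\tfrac b\delta\langle r^{j-1},r^i\rangle+o(1),\qquad \langle r^j,r^i-\sigma z\rangle=\delta\langle e^j,e^i\rangle+o(1).$$

So $L'^Te^j=\frac b\delta r^{j-1}+o(1)$ and $L^Tr^j=\delta e^j+o(1)$. Comparing with (1.4), we see that $(A-L-L'^T)P_e$ and $P_r(A-L-L'^T)$ tend to zero. Also $P_r^\perp(L+L'^T)P_e^\perp=0$. Thus $\bar A=L+L'^T+o(1)$ in operator norm.

Fix $\varepsilon>0$. Let $\Xi$ be the set of $\xi$ with $W_2(\operatorname{emp}(\gamma^k,\xi),\mathcal N)\le\varepsilon$. It is compact, and nonempty whp. Apply Gordon's inequality conditionally to $\tilde A$, with

$$f(v,w)=\langle w,\bar Av\rangle-\big(\delta-\langle v,e^k\rangle^2/\tau^2\big)^{1/2}+\max_{\xi\in\Xi}\langle v,\xi\rangle.$$

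The radicand is at least $\sigma^2/\tau^2-o(1)$. The norms $\|P_eg\|$ and $\|P_rg'\|$ tend to zero. Hence, up to a uniform $o(1)$, the comparison replaces $\langle w,Av\rangle$ by $\langle w,h\rangle+\langle v,h'\rangle$, where

$$h=Lv+\|P_e^\perp v\|\,g',\qquad h'=L'w+\|P_r^\perp w\|\,g.$$

By (1.5), uniformly over unit vectors $v,w$ and up to $o(1)$,

$$\|h\|^2=\delta,\qquad\langle h,r^k\rangle=\delta\langle v,e^k\rangle,\qquad\|h'\|^2=1,\qquad\langle h',\gamma^k\rangle=\langle w,r^k\rangle/\delta.$$

Given $v$, choose $w$ along the component of $h$ orthogonal to $r^k$. Then

$$\langle w,h\rangle=\big(\delta-\langle v,e^k\rangle^2/\tau^2\big)^{1/2}+o(1).$$

The vector $h'$ is a combination of $\gamma^0,\dots,\gamma^k,g$ with bounded coefficients, and these vectors have a jointly Gaussian limiting empirical law. Moreover $\|h'\|\to1$ and $\langle h',\gamma^k\rangle\to0$. So whp $-h'\in\Xi$ for every $v$, and the comparison min-max is at least $-o(1)$.

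This proves (3.2) with $\gamma^k,e^k,\varepsilon$ in place of $\gamma,e,\varepsilon_n$. Finally let $k\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $n$. Put $\gamma=\gamma^k$ and $r=r^k$, and use (1.6). □

**Lemma 3.2** *Let $\chi$ be a bounded, positive, continuous function such that*

$$\lambda:=\delta-E\chi(G)>0,\qquad E\chi(G)\varphi(G)^2<\delta\tau^2.$$

*Put $S=A^TA+\lambda\operatorname{diag}(1/\chi(\gamma)-1)$. There is $c>0$ such that, uniformly over $\|v\|=1$,*

$$\langle v,Sv\rangle\ge c\,\|v-\omega\chi(\gamma)\xi\|^2-o(1), \tag{3.3}$$

*where $\xi$ is as in Lemma 3.1 and $\omega\in[0,\delta^{-1/2}]$ depends on $v$. In particular, $\lambda_{\min}(S)\ge-o(1)$.*

**Proof:** Write $\chi$ for $\chi(\gamma)$, and let $\delta\omega$ be the square root in (3.2). Then $\delta\omega^2=1-\langle v,e\rangle^2/(\delta\tau^2)$. From $\|Av\|^2\ge2\lambda\omega\|Av\|-\lambda^2\omega^2$ and (3.2),

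$$\frac{\langle v,Sv\rangle}\lambda\ge\langle v,v/\chi\rangle-2\omega\langle v,\xi\rangle+(\delta-\lambda)\omega^2-\frac{\langle v,e\rangle^2}{\delta\tau^2}-o(1).$$

The empirical law of $(\gamma,\xi)$ gives $\langle\chi\xi,\xi\rangle=\delta-\lambda+o(1)$ and $\langle\chi\xi,e\rangle=o(1)$. With $p=v-\omega\chi\xi$, the right side therefore equals

$$\langle p,p/\chi\rangle-\langle p,e\rangle^2/(\delta\tau^2)+o(1).$$

Now $\langle p,e\rangle^2\le\langle p,p/\chi\rangle\langle e,\chi e\rangle$, and $\langle e,\chi e\rangle$ has a limit below $\delta\tau^2$. Since $\chi$ is bounded, (3.3) follows. □

## 4 THE BOUND - Value and Error Rate

Let $\delta\ge1$, and let $(\tau,\kappa,\ell)$ be a stable solution of (2.3). By Lemma 2.1, the function $\varphi(G)=1-\eta(1+G)$ satisfies (3.1). Take $\gamma$ from Lemma 3.1 and define

$$\hat x=\eta(1+\gamma),\qquad\hat s=\sqrt{1-\hat x^2},\qquad\hat\chi=\hat s/\kappa,\qquad u=\lambda_1(1-1/\hat\chi).$$

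The vector $u$ is our shift. Lemma 3.2 applies to $S=A^TA-\operatorname{diag}(u)$. By (2.2) and (2.3), $\lambda_0(1+\gamma-\hat x)=-u\hat x$. Since $1+b/\delta=\lambda_0/\delta$, Lemma 3.1 gives

$$\|y-A\hat x\|\to\lambda_0\tau,\qquad\|A^T(y-A\hat x)+u\hat x\|\to0. \tag{4.1}$$

We also have

$$\langle u,\hat s^2\rangle\to\lambda_1\kappa^2E(\chi^2-\chi)=\lambda_1^2\kappa^2. \tag{4.2}$$

We first complete $\hat x$ to a feasible point of (RP).

**Lemma 4.1** *There is $Y\succeq0$ with diagonal $\hat s^2$ and $\frac1n\operatorname{trace}A^TAY\le\lambda_1^2\kappa^2+o(1)$.*

**Proof:** Fix $0<\varepsilon<1$. Run (1.4) again, using the matrix $\tilde A$, fresh noise, the identity function for $\varphi$, and $c=-(1-\varepsilon)\hat\chi$. Condition (1.3) holds with $\tau$ replaced by $\kappa$ and $\sigma^2$ replaced by $\delta\kappa^2(2\varepsilon-\varepsilon^2)$. For a large fixed $k$, state evolution and (1.6) show that $v=e^{k+1}$ satisfies

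$$\|\tilde Av\|\le\lambda_1\kappa+O(\sqrt\varepsilon)+o(1),$$
$$\|v\|^2\to(1-\varepsilon)^2Es^2,\qquad\frac1n\sum_i\hat s_i|v_i|\to(1-\varepsilon)\sqrt{2/\pi}\,Es^2.$$

This iteration is linear. Thus $v=M\zeta$, where $\zeta$ is a standard Gaussian vector made of the starting vector and the noise. The matrix $M$ depends only on $(\tilde A,\gamma)$, and its operator norm is bounded whp.

Let $\rho_i$ be the length of row $i$ of $M$. Given $(\tilde A,\gamma)$, the quantities $\|\tilde Av\|^2$, $\|v\|^2$ and $\frac1n\sum_i\hat s_i|v_i|$ have variance $O(1/n)$, by the Gaussian Poincaré inequality. Their conditional means are $|\tilde AM|_F^2/n$, $\|\rho\|^2$ and $\sqrt{2/\pi}\langle\hat s,\rho\rangle$, where $|\cdot|_F$ is the Frobenius norm. Hence

$$|\tilde AM|_F/\sqrt n\le\lambda_1\kappa+O(\sqrt\varepsilon)+o(1),\qquad\|\rho-\hat s\|^2\to\varepsilon^2Es^2.$$

Since $A-\tilde A$ has rank $o(n)$ and bounded norm, $|(A-\tilde A)M|_F^2=o(n)$.

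Rescale row $i$ of $M$ to length $\hat s_i$, choosing any direction for a zero row. The new matrix $M'$ has $|M'-M|_F=\sqrt n\,\|\rho-\hat s\|$. Take $Y=M'M'^T$, and let $\varepsilon\to0$ slowly. □

**Theorem 4.1** *Let $\delta\ge1$ and $\sigma>0$. Suppose that (2.3) has a stable solution $(\tau,\kappa,\ell)$, as it does in the three cases of Proposition 2.1. Then, in probability:*

1. *$B/n\to\lambda_0^2\tau^2+\lambda_1^2\kappa^2$.*
2. *Uniformly over the optimal solutions $(x,Y)$ of (RP), the empirical law of $(x_ix_i^0)$ converges to the law of $\eta(a)$, where $a\sim N(1,\tau^2)$.*
3. *The fraction of indices with $\operatorname{sign}x_i\ne x_i^0$ converges to $\Phi(-1/\tau)$.*

**Proof:** 1. Let $(x,Y)$ be feasible, and put $\Delta=x-\hat x$ and $Z=\Delta\Delta^T+Y$. Then

$$Z\succeq0,\qquad\operatorname{diag}(Z)=\hat s^2-2\hat x\Delta,\qquad\operatorname{trace}Z\le4n. \tag{4.3}$$

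Expanding about $\hat x$, the objective of (RP) equals

$$|y-A\hat x|^2+\sum_iu_i\hat s_i^2-2\Delta^T\big(A^T(y-A\hat x)+u\hat x\big)+\operatorname{trace}SZ.$$

By (4.1) and (4.2), this is

$$n(\lambda_0^2\tau^2+\lambda_1^2\kappa^2)+\operatorname{trace}SZ+o(n), \tag{4.4}$$

uniformly over feasible points. Lemma 3.2 gives the lower bound on $B$. Lemma 4.1 and (4.1) give the upper bound.

2. Lemma 3.2 provides no strong convexity, so (4.4) alone does not force $\Delta$ to be small. We use a parity argument.

Every subsequence has a further subsequence on which all the preceding estimates hold almost surely. We may therefore argue deterministically, for an arbitrary sequence of optimal solutions. Choose $S'=S+o(1)I\succeq0$. By part 1 and (4.4), $\operatorname{trace}S'Z=o(n)$.

Call a sequence of vectors $v$ *null* if $\|v\|$ is bounded and $\langle v,S'v\rangle\to0$. Null sequences form a vector space, and $\Delta$ is null. If $v$ is null, then (3.3) shows that the laws $\operatorname{emp}(\gamma,v)$ are relatively compact in $W_2$. Each limit is the law of $(G,\omega\chi(1+G)\xi)$, where $\omega$ is a constant and $\xi$ is a standard normal variable independent of $G$. In particular, each limit is invariant under changing the sign of the second coordinate.

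Let $v$ be null, and let $(G,D,V)$ have a limiting law of $\operatorname{emp}(\gamma,\Delta,v)$. Apply the preceding observation to every fixed linear combination of $\Delta$ and $v$. Characteristic functions show that $(G,D,V)$ and $(G,-D,-V)$ have the same law. Consequently

$$\langle\hat x\tanh\Delta,\,v^2\rangle\to0,\qquad\langle\hat x\tanh\Delta,\,\hat s^2\rangle\to0. \tag{4.5}$$

Write $Z=\sum_jc_jv_jv_j^T$, with $\|v_j\|=1$ and $c_j\ge0$. Then $\sum_jc_j\le4$, and $\sum_jc_j\langle v_j,S'v_j\rangle\le\alpha_n$ for some positive $\alpha_n\to0$. The indices with $\langle v_j,S'v_j\rangle>\sqrt{\alpha_n}$ have total weight at most $\sqrt{\alpha_n}$. For the other indices, (4.5) holds uniformly, since choosing the worst index for each $n$ gives a null sequence. Hence

$$\langle\hat x\tanh\Delta,\operatorname{diag}(Z)\rangle\to0.$$

By (4.3) and (4.5), $\langle\hat x^2,\Delta\tanh\Delta\rangle\to0$. The entries of $\Delta$ are bounded, and the limiting law of $\hat x$ has no atom at zero. Therefore $\|\Delta\|\to0$.

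3. This follows from part 2, because $\eta(a)$ has the sign of $a$. □

In particular, all stable solutions of (2.3) have the same $\tau$.

**Corollary 4.1** *Fix $\delta\ge1$. For all sufficiently small $\sigma>0$, the error rate of (RP) has a limit $p(\sigma)$ as $n\to\infty$. As $\sigma\to0$:*

1. *if $\delta>1$, then $p(\sigma)/\Phi(-\sqrt\delta/\sigma)\to1$;*
2. *if $\delta=1$, then $p(\sigma)=\Phi(-1/\tau)$ with*
$$\tau^2=\sigma^2\Big(1+\big(9\cdot2^{-4/3}+o(1)\big)\sigma^{2/3}\Big).$$

**Proof:** Use the solution in part 1 of Proposition 2.1, and substitute Lemma 2.2 into $\delta\tau^2=\sigma^2+Ee^2$. For $\delta>1$, the difference $\sqrt\delta/\sigma-1/\tau$ is exponentially small in $1/\sigma^2$, which gives the ratio. □

## 5 NO NOISE - Fewer than n/2 Equations

The box relaxation is certified by a positive vector in the row space of $A$. For (RP) this vector may have negative entries, provided that the corresponding diagonal matrix is positive definite on $\ker A$. We construct such a vector with Lemma 3.2.

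**Theorem 5.1** *There is $\delta_1<\frac12$ such that, if $\sigma=0$ and $m/n\to\delta>\delta_1$, then whp $(x^0,0)$ is the only optimal solution of (RP).*

**Proof:** Additional equations preserve uniqueness. So it suffices to find one value $\delta\in(0,\frac12)$ for which the conclusion holds.

Let $G$ be standard normal. The functions $1,G,G^2$ are linearly independent on every interval. Hence there is a smooth function $h$, with compact support in $(-\infty,0)$, such that

$$Eh(G)>0,\qquad EG^2h(G)>0,\qquad\beta:=EGh(G)>0.$$

Replace $h$ by a small positive multiple of itself, and then choose $\nu>0$ small. We may assume that $1-\nu+h\ge\frac12$ and

$$E\frac{1_{G<0}}{1-\nu+h(G)}<\frac12,\qquad E\frac{G^21_{G<0}}{1-\nu+h(G)}<\frac12. \tag{5.1}$$

For small $\epsilon>0$, define

$$w(G)=\max(G,0)+\epsilon h(G),\qquad\varphi(G)=w(G)-G,\qquad\chi=\frac1{1-\nu+w/\epsilon},\qquad\delta=\frac12-\epsilon\beta.$$

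Since $Eh'(G)=\beta$, both $E\varphi^2$ and $E\varphi'^2$ equal $\frac12-2\epsilon\beta+O(\epsilon^2)$, which is less than $\delta$. So (3.1) holds with $\tau=1$ and an auxiliary noise vector of variance $\delta-E\varphi^2$.

As $\epsilon\to0$, the numbers $E\chi$ and $E\chi\varphi^2$ tend to the left sides of (5.1). Fix $\epsilon$ so small that both are less than $\delta$. Lemmas 3.1 and 3.2 then give

$$\|w(\gamma)-A^Tr/\delta\|\to0,\qquad\operatorname{diag}(w(\gamma))\succeq(\epsilon\nu-o(1))I\ \text{ on }\ker A. \tag{5.2}$$

The optimal value of (RP) is zero. Let $(x,Y)$ be optimal, and put $d=\mathbf1-x\ge0$ and $Z=dd^T+Y$. Then $Ad=0$, $AZ=0$ and $\operatorname{diag}(Z)=2d$. By the second part of (5.2),

$$w(\gamma)^Td\ge(\epsilon\nu-o(1))\sum_id_i.$$

By the first part and Kashin's theorem,

$$w(\gamma)^Td\le o(\sqrt n)\,|d|\le o(1)\sum_id_i.$$

Both estimates are uniform in $d$. Hence whp $d=0$, and then $Y=0$. □

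## 6 CONCLUSION

For Gaussian least squares we have measured the gain from optimizing the diagonal shift in [16]. Under the hypotheses of Theorem 4.1, an asymptotically optimal shift is given, coordinate by coordinate, by the multiplier of the two-dimensional trust region problem (2.1). For $\delta\ge1$ the shift removes the loss in signal-to-noise ratio that the box relaxation suffers at small noise. Without noise, it moves the recovery threshold below $n/2$.

Three questions remain. We expect (2.4) to hold for all $\sigma$ when $1\le\delta<2$, but our pointwise argument needs $\delta\ge2$. We have not determined the error rate for $\delta<1$, or the exact noiseless threshold. Finally, our proofs use the Gaussian law of $A$, and we do not know whether the same formulas hold for other distributions.

## References

[1] M. BAYATI and A. MONTANARI. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57:764–785, 2011.

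[2] R. BERTHIER, A. MONTANARI, and P.-M. NGUYEN. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 9:33–79, 2020.

[3] E. BOLTHAUSEN. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325:333–366, 2014.

[4] M. CELENTANO. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.*, 52:923–954, 2024.

[5] D.L. DONOHO and J. TANNER. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, 43:522–541, 2010.

[6] Y. FEI and Y. CHEN. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635, 2019.

[7] A.YU. GARNAEV and E.D. GLUSKIN. On widths of the Euclidean ball. *Soviet Math. Doklady*, 30:200–204, 1984.

[8] Y. GORDON. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289, 1985.

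[9] J. JALDÉN and B. OTTERSTEN. The diversity order of the semidefinite relaxation detector. *IEEE Trans. Inform. Theory*, 54:1406–1422, 2008.

[10] A. JAVANMARD, A. MONTANARI, and F. RICCI-TERSENGHI. Phase transitions in semidefinite relaxations. *Proc. Natl. Acad. Sci. USA*, 113:E2218–E2223, 2016.

[11] B.S. KASHIN. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[12] M. KISIALIOU and Z.-Q. LUO. Probabilistic analysis of semidefinite relaxation for binary quadratic minimization. *SIAM J. Optimization*, 20:1906–1922, 2010.

[13] W.-K. MA, T.N. DAVIDSON, K.M. WONG, Z.-Q. LUO, and P.-C. CHING. Quasi-maximum-likelihood multiuser detection using semi-definite relaxation with application to synchronous CDMA. *IEEE Trans. Signal Processing*, 50:912–922, 2002.

[14] O.L. MANGASARIAN and B. RECHT. Probability of unique integer solution to a system of linear equations. *European J. Oper. Res.*, 214:27–30, 2011.

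[15] S. POLJAK, F. RENDL, and H. WOLKOWICZ. A recipe for semidefinite relaxation for (0,1)-quadratic programming. *Journal of Global Optimization*, 7:51–73, 1995.

[16] S. POLJAK and H. WOLKOWICZ. Convex relaxations of 0-1 quadratic programming. Technical Report CORR 93-05, University of Waterloo, 1993. Also *Math. Oper. Res.*, 20:550–561, 1995.

[17] A.M.-C. SO. Probabilistic analysis of the semidefinite relaxation detector in digital communications. In *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[18] P.H. TAN and L.K. RASMUSSEN. The application of semidefinite programming for detection in CDMA. *IEEE J. Selected Areas in Communications*, 19:1442–1449, 2001.

[19] C. THRAMPOULIDIS, S. OYMAK, and B. HASSIBI. Regularized linear regression: a precise analysis of the estimation error. In *Proceedings of the 28th Conference on Learning Theory*, 2015.

[20] C. THRAMPOULIDIS, W. XU, and B. HASSIBI. Symbol error rate performance of box-relaxation decoders in massive MIMO. *IEEE Trans. Signal Processing*, 66:3377–3392, 2018.
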